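# Exact Solvability Conditions for Scale-free Non-collaborative Linear Synchronization of Continuous-time Multivariable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which identical continuous-time linear agents can be synchronized, on every fixed directed graph with a spanning tree, by one finite-dimensional linear time-invariant protocol that uses only relative outputs. The agents may have any number of inputs and outputs. Besides stabilizability, detectability and the absence of exponentially unstable modes, the condition is a count of pole and zero multiplicities. Neutral stability, minimum phase and uniform rank are all unnecessary. We also give exact conditions for undirected graphs, for a known upper or a known lower bound on the Laplacian spectrum, and for solvability under every pair of such bounds. Finally, we compute the smallest number of scalar protocol states that neighbors must exchange to synchronize agent and protocol states on all directed graphs with a spanning tree. All sufficiency proofs are constructive.

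## 1 Introduction

In a homogeneous multi-agent system (MAS), agent $i$ measures the relative output
$$\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j).$$
A protocol is *non-collaborative* if this is its only input. It is *collaborative* if neighbors also exchange protocol states, as in [2]. It is *scale-free* if it is designed from the agent model alone and works on every graph with a spanning tree. Standard protocols for chains of integrators lack this property, and lose stability as the network grows [3].

Liu, Saberi and Stoorvogel [1] asked which agents admit a scale-free non-collaborative linear protocol. In continuous time, they constructed one for stabilizable and detectable agents that are neutrally stable, minimum phase and of uniform rank one. They showed that these assumptions are close to necessary for single-input single-output (SISO) agents. Minimum phase and relative degree one are still assumed in the recent adaptive non-collaborative design [4].

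For fully actuated agents and static gains, Tuna [5] showed that Jordan blocks on the imaginary axis are harmless under full-state coupling, but can be an obstruction otherwise. When bounds on the Laplacian spectrum are known, designs exist for agents whose poles, or whose zeros, all lie in the closed left half plane [6, 7]. The conditions of [7] are necessary and sufficient for single-input agents, and only sufficient for multi-input agents.

This paper answers the question of [1] for all continuous-time agents. In the simplest case, where the agent is stabilizable and detectable and has no invariant zeros in the closed right half plane, the answer reads:

> A scale-free non-collaborative linear protocol exists if and only if $A$ has no eigenvalue in the open right half plane and each imaginary eigenvalue has algebraic multiplicity at most $\operatorname{rank}CB$.

Theorem 1 gives the condition for arbitrary zeros. Theorem 2 treats undirected graphs. Theorem 3 treats known spectral bounds and supplies an exact multi-input counterpart of [7]. Theorem 4 measures how much collaboration is needed when Theorem 1 fails. Throughout, graphs are fixed, and protocols are identical, finite-dimensional, linear and time-invariant.

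The main step is to describe all closed-loop characteristic polynomials, as functions of both the frequency and the Laplacian eigenvalue, up to stable factors. Several related ideas are known.

- Choosing the closed loop to be a product of simple consensus loops is the idea of serial consensus, due to Hansson and Tegling [8]. They realize it for chains of integrators using multi-hop information. Here the product is realized through the agent's own inputs and outputs.
- For undirected graphs, our problems are gain margin problems with a common scalar gain. Khargonekar and Tannenbaum [9] and Tannenbaum [10] treated such problems, and observed that multivariable plants can escape the SISO limits. Maeda and Vidyasagar [11] gave an exact condition, in terms of zeros, for a multivariable infinite gain margin problem. The undirected cases of Theorem 3(b) and (c) overlap with this line of work.
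- Lemma 3 is a Newton polygon argument of the kind used for root-locus asymptotes and in the local theory of stable polynomials [12].

### Notations and background

Let $\mathbb C^+$ be the open right half plane, $\partial=\mathrm i\mathbb R\cup\{\infty\}$, and $\mathbb H=\mathbb C^+\cup\partial$. We write $x^\pm=\max(\pm x,0)$. For a rational function $f$, $\operatorname{ord}_sf$ is its order at $s$, positive at a zero and negative at a pole. At $\infty$ it is the relative degree, and the zero function has order $+\infty$. The ring of real rational functions without poles in $\mathbb H$ is denoted by $\mathcal S$.

A graph has weights $a_{ij}\ge0$ with $a_{ii}=0$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. If the graph has a directed spanning tree, then $0$ is a simple eigenvalue of $L$ and the other eigenvalues lie in $\mathbb C^+$.

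We use the Smith–McMillan form over $\mathcal S$ [13]. Let $G(s)=C(sI-A)^{-1}B$ have normal rank $r$. There are square matrices $U,V$ over $\mathcal S$, with inverses over $\mathcal S$, such that
$$UGV=\begin{pmatrix}T&0\\0&0\end{pmatrix},\qquad T=\operatorname{diag}(t_1,\dots,t_r),\qquad t_{j+1}/t_j\in\mathcal S. \tag{1}$$
For $s\in\mathbb H$, put $\sigma_j(s)=\operatorname{ord}_st_j$. Then $\sigma_1(s)\le\dots\le\sigma_r(s)$, and $\sigma_1(s)+\dots+\sigma_j(s)$ is the least order at $s$ of a $j\times j$ minor of $G$. Define
$$\mu(s)=\sum_{j=1}^r\sigma_j(s)^-,\qquad \nu_k(s)=\sum_{j=1}^k\sigma_j(s)^+,$$
$$g(s)=\#\{j:\sigma_j(s)<0\},\qquad \rho(s)=\#\{j:\sigma_j(s)\le0\}.$$

For a stabilizable and detectable triple $(A,B,C)$, these numbers have the following standard meanings [14].

- At finite $s\in\mathbb H$, $\mu(s)$ and $g(s)$ are the algebraic and geometric multiplicities of $s$ as an eigenvalue of $A$.
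- At finite $s\in\mathbb H$, the positive $\sigma_j(s)$ are the partial multiplicities of the invariant zero $s$, and
$$\rho(s)=\operatorname{rank}\begin{pmatrix}sI-A&B\\C&0\end{pmatrix}-n,$$
where $n$ is the size of $A$.
- The $\sigma_j(\infty)\ge1$ are the orders of the infinite zeros, and exactly $\operatorname{rank}CB$ of them equal one. In particular, $\mu$, $g$ and $\rho$ vanish at $\infty$.

Finally, put
$$\bar g=\max_{s\in\mathbb C^+}g(s),\qquad \underline\rho=\min_{s\in\mathbb C^+}\rho(s),\qquad \bar k=\min\{\underline\rho,\ \operatorname{rank}CB\}.$$

## 2 Problem formulation

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad \zeta_i=\sum_{j=1}^N\ell_{ij}y_j, \tag{2}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$.

**Definition 1.** Let $0\le\beta<\alpha\le\infty$, and put
$$\Lambda^1_{\alpha,\beta}=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>\beta,\ |\lambda|<\alpha\},\qquad \Lambda^2_{\alpha,\beta}=(\beta,\alpha).$$
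The set $\mathbb G^1_{\alpha,\beta}$ consists of the directed graphs, of any size, that have a spanning tree and whose nonzero Laplacian eigenvalues lie in $\Lambda^1_{\alpha,\beta}$. The set $\mathbb G^2_{\alpha,\beta}$ consists of its undirected members.

We denote the superscript by $\kappa$. Thus $\kappa=1$ means directed and $\kappa=2$ means undirected.

**Problem 1.** Given the agent model (2) and a set of graphs $\mathbb G$, find a protocol
$$\dot x_{i,c}=A_cx_{i,c}+B_c\zeta_i,\qquad u_i=F_cx_{i,c}+G_c\zeta_i,\qquad x_{i,c}\in\mathbb R^{n_c}, \tag{3}$$
such that $x_i(t)-x_j(t)\to0$ for all $i,j$, all graphs in $\mathbb G$ and all initial conditions.

The scale-free problem of [1] is the case $\mathbb G=\mathbb G^1_{\infty,0}$. With a protocol (3) we associate
$$K(s)=-F_c(sI-A_c)^{-1}B_c-G_c,\qquad A_\lambda=\begin{pmatrix}A+\lambda BG_cC&BF_c\\ \lambda B_cC&A_c\end{pmatrix}.$$

**Lemma 1.** Let $\mathbb G$ be a nonempty set of graphs with spanning trees, and let $\Lambda$ be the set of their nonzero Laplacian eigenvalues.

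(a) If $A_\lambda$ is Hurwitz for all $\lambda\in\Lambda$, then (3) solves Problem 1, and the protocol states also synchronize.

(b) Suppose that some protocol solves Problem 1, even if only for zero initial protocol states. Then there is a protocol for which $A_\lambda$ is Hurwitz for all $\lambda\in\Lambda$. In particular, the agent is stabilizable and detectable.

*Proof.* Part (a) is the usual modal decomposition [15]. Triangularizing $L$ makes the disagreement dynamics block triangular, with diagonal blocks $A_\lambda$.

For (b), replace the protocol by a minimal realization of $K'=B^\dagger BKCC^\dagger$, where $\dagger$ denotes the pseudoinverse. Since $BK'C=BKC$, the agent trajectories with zero initial protocol states are unchanged. Since $K'=B^\dagger(BK'C)C^\dagger$, the matrices $K'$ and $BK'C$ have the same McMillan degree. Hence the new triple $(A_c,B_cC,BF_c)$ is minimal. With $E=(I_n\ \ 0)^{\mathsf T}$, the Hautus test then shows that $(A_\lambda,E,E^{\mathsf T})$ is minimal for $\lambda\neq0$.

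Let $Lv=\lambda v$ with $\lambda\ne0$ and $v\neq0$. Then $v$ has two different entries. For each $\xi$, the function $v\otimes e^{A_\lambda t}E\xi$ is a complex network trajectory with zero initial protocol states. Synchronization gives $E^{\mathsf T}e^{A_\lambda t}E\to0$, so $A_\lambda$ is Hurwitz by minimality. Every uncontrollable or unobservable eigenvalue of the agent is an eigenvalue of $A_\lambda$, which proves the last claim. ∎

## 3 Necessary and sufficient conditions for solvability

### 3.1 The conditions

**Theorem 1 (Directed graphs).** Problem 1 is solvable for $\mathbb G^1_{\infty,0}$ if and only if:

1. The agent is stabilizable and detectable.
2. $A$ has no eigenvalue in $\mathbb C^+$.
3. There is an integer $k$ with $0\le k\le\bar k$ such that
$$\mu(\mathrm i\omega)+\nu_k(\mathrm i\omega)\le k\qquad\text{for all }\omega\in\mathbb R. \tag{4}$$

In that case $A_c$ can be chosen Hurwitz.

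Informally, $\bar k$ counts the channels that have relative degree one and no zero in $\mathbb C^+$. Each channel in use can carry one pole or one zero at each frequency.

For the next result, put $q_\kappa(s)=\max\{g(s),\lceil\mu(s)/\kappa\rceil\}$.

**Theorem 2 (Undirected graphs).** Problem 1 is solvable for $\mathbb G^2_{\infty,0}$ if and only if conditions 1 and 2 of Theorem 1 hold and, with $\kappa=2$, there is an integer $k$ with $0\le k\le\underline\rho$ such that
$$q_\kappa(s)\le\rho(s)\quad\text{and}\quad \nu_k(s)\le\kappa\,\big(k-q_\kappa(s)\big)\qquad\text{for all }s\in\partial. \tag{5}$$

Condition 3 of Theorem 1 is the same requirement with $\kappa=1$. Indeed, $q_1=\mu$. The second inequality in (5) is (4) at finite points, and is $k\le\operatorname{rank}CB$ at $\infty$. It implies the first inequality because $\nu_k\ge k-\rho$. We therefore prove Theorems 1 and 2 together, in the form (5).

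**Theorem 3 (Known spectral bounds).** Let $\kappa\in\{1,2\}$. Let the agent be stabilizable and detectable, which is necessary in each case below.

(a) Let $0<\alpha<\infty$. Problem 1 is solvable for $\mathbb G^\kappa_{\alpha,0}$ if and only if $A$ has no eigenvalue in $\mathbb C^+$ and $\mu(s)\le\kappa\rho(s)$ for all $s\in\partial$.

(b) Let $0<\beta<\infty$. Problem 1 is solvable for $\mathbb G^\kappa_{\infty,\beta}$ if and only if there is an integer $k$ with $\bar g\le k\le\underline\rho$ such that $\nu_k(s)\le\kappa(k-g(s))$ for all $s\in\partial$.

(c) Problem 1 is solvable for every $\mathbb G^\kappa_{\alpha,\beta}$ with $0<\beta<\alpha<\infty$, by a protocol that may depend on $\alpha$ and $\beta$, if and only if $\bar g\le\underline\rho$.

Each condition involves only finitely many points, since all $\sigma_j(s)$ vanish away from the poles and zeros.

**Remark 1.** Theorem 1 has the following special cases.

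- The agents of [1] satisfy (4) with $k=r$, since for them $\bar k=r$, $\mu=g\le r$ and $\nu_r(\mathrm i\omega)=0$.
- For a stabilizable and detectable SISO agent, the case $k=1$ says that $A$ is neutrally stable, $CB\ne0$, there are no zeros in $\mathbb C^+$, and the imaginary zeros are simple. Thus the necessary conditions of [1, Theorem 1] are sufficient. The only other solvable case is $k=0$, where $A$ is Hurwitz and $u_i=0$ works. That trivial case is an exception to the statement in [1].
- For $C=I$ and $(A,B)$ stabilizable, condition 3 says that each imaginary eigenvalue has algebraic multiplicity at most $\operatorname{rank}B$. For undirected graphs, Theorem 2 gives the bound $2\operatorname{rank}B$.

Necessity is proved in the rest of this section, and sufficiency in Section 4. By Lemma 1 we may assume stabilizability and detectability. If $r=0$, then $A$ is Hurwitz and Theorems 1–3 are trivial, so we assume $r\ge1$.

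### 3.2 The closed-loop characteristic function

For $0\le j\le r$ and $s\in\mathbb H$, put
$$e_j(s)=\mu(s)+\sum_{l\le j}\sigma_l(s)=\sum_{l\le j}\sigma_l(s)^++\sum_{l>j}\sigma_l(s)^-.$$
Then
$$e_0=\mu,\qquad e_j\ge\nu_j\ge0,\qquad e_j(s)=0\iff g(s)\le j\le\rho(s). \tag{6}$$

**Definition 2.** A function $\Delta(s,\lambda)=\sum_{j=0}^r\delta_j(s)\lambda^j$ with $\delta_j\in\mathcal S$ is *admissible* if $\delta_0(\infty)\ne0$ and $\operatorname{ord}_s\delta_j\ge e_j(s)$ for all $j$ and all $s\in\mathbb H$.

**Lemma 2.** For every protocol (3), the function $\Delta(s,\lambda)=\det(sI-A_\lambda)/(s+1)^{n+n_c}$ is admissible.

*Proof.* Let $\chi$ and $\chi_c$ be the characteristic polynomials of $A$ and $A_c$. Then
$$\det(sI-A_\lambda)=\chi(s)\chi_c(s)\det\big(I+\lambda G(s)K(s)\big). \tag{7}$$
By the Cauchy–Binet formula, the coefficient of $\lambda^j$ in the last determinant is a sum of products of a $j\times j$ minor of $G$ and a $j\times j$ minor of $K$. The minors of $G$ vanish for $j>r$. For $j\le r$ they have order at least $\sigma_1(s)+\dots+\sigma_j(s)$.

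By the Schur complement formula, $\chi_c$ times a minor of $K$ is, up to sign, a minor of the system matrix of the protocol. It is therefore a polynomial of degree at most $n_c$, and it belongs to $\mathcal S$ after division by $(s+1)^{n_c}$. Finally, $\chi/(s+1)^n$ has order $\mu(s)$ at each $s\in\mathbb H$, and $\delta_0(\infty)=1$. ∎

Lemma 5 below gives the converse. The next lemma explains the role of $\kappa$. Put $\theta_1=\pi/6$ and $\theta_2=0$.

**Lemma 3.** Let $\Phi(z,w)$ be holomorphic near $(0,0)$. Suppose that $\Phi(\cdot,0)$ and $\Phi(0,\cdot)$ have finite orders $a$ and $b$ at $0$. Suppose also that $\Phi(z,w)\neq0$ for all sufficiently small $z,w$ with $\operatorname{Re}z>0$, $w\ne0$ and $|\arg w|\le\theta_\kappa$. Then $a\le\kappa b$.

*Proof.* We may assume $a\ge1$. Write $\Phi=\sum\varphi_{lj}z^lw^j$ and let
$$\gamma=\min\Big\{\frac{j}{a-l}:\ \varphi_{lj}\ne0,\ l<a\Big\}.$$
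Then $0<\gamma\le b/a$, and every nonzero term satisfies $\gamma l+j\ge\gamma a$. As $t\downarrow0$,
$$t^{-\gamma a}\Phi(t^\gamma z,tw)\ \longrightarrow\ Q(z,w)=\sum_{\gamma l+j=\gamma a}\varphi_{lj}z^lw^j$$
locally uniformly. The polynomial $Q(\cdot,w)$ has degree $a$ for every $w$. By Hurwitz's theorem, $Q(\cdot,e^{\mathrm i\phi})$ has no zero in $\mathbb C^+$ when $|\phi|\le\theta_\kappa$.

The polynomial $Q(\cdot,1)$ has at least two terms, so it has a root $z_0\ne0$. For every real $\phi$ we have $Q(e^{\mathrm i\gamma\phi}z,e^{\mathrm i\phi})=e^{\mathrm i\gamma a\phi}Q(z,1)$. Hence
$$\operatorname{Re}\big(z_0e^{\mathrm i\gamma\phi}\big)\le0\qquad\text{for all }\phi\in[-\theta_\kappa,\theta_\kappa]+2\pi\mathbb Z.$$
Let $d$ be the denominator of $\gamma$ in lowest terms. The values $\phi\in2\pi\mathbb Z$ give $d$ equally spaced points on a circle centered at $0$, so $d\le2$. If $d=2$, then $z_0e^{\mathrm i\gamma\phi}$ is purely imaginary for all $|\phi|\le\theta_\kappa$, which forces $\theta_\kappa=0$. Thus $d\le\kappa$, and $b/a\ge\gamma\ge1/\kappa$. ∎

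### 3.3 Proof of necessity

Let $\Pi$ be the cyclic permutation matrix of size three. For $a,b\ge0$ not both zero, the Laplacian $a(I-\Pi)+b(I-\Pi^2)$ has nonzero eigenvalues
$$\tfrac32(a+b)\pm\mathrm i\tfrac{\sqrt3}{2}(a-b).$$
Its graph is undirected when $a=b$. Hence every point of
$$\Sigma=\{\lambda\in\Lambda^\kappa_{\alpha,\beta}:|\arg\lambda|\le\theta_\kappa\}$$
is an eigenvalue of a three-agent graph in $\mathbb G^\kappa_{\alpha,\beta}$.

Suppose that Problem 1 is solvable for these graphs. Lemmas 1 and 2 give an admissible $\Delta$ such that
$$\Delta\neq0\ \text{ on }\mathbb C^+\times\Sigma,\qquad \Delta(s,\cdot)\not\equiv0\ \text{ for every }s\in\mathbb H. \tag{8}$$
Let $k$ be the degree of $\Delta$ in $\lambda$. Let $j_-(s)$ and $j_+(s)$ be the smallest and largest $j$ with $\delta_j(s)\ne0$. By (6),
$$g(s)\le j_-(s)\le j_+(s)\le\min\{\rho(s),k\}. \tag{9}$$

*Weak coupling.* Suppose that $\beta=0$. As $\lambda\downarrow0$, we have $\Delta(\cdot,\lambda)\to\delta_0\not\equiv0$. By Hurwitz's theorem, $\delta_0$ has no zero in $\mathbb C^+$. At a finite $s\in\partial$, apply Lemma 3 to $\Delta(s+z,w)$. Here $a=\operatorname{ord}_s\delta_0\ge\mu(s)$ and $b=j_-(s)$. Since $\mu(\infty)=0$, we obtain
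$$\bar g=0,\qquad \mu(s)\le\kappa j_-(s)\quad\text{on }\partial. \tag{10}$$

*Strong coupling.* Suppose that $\alpha=\infty$. As $\lambda\to+\infty$, we have $\lambda^{-k}\Delta(\cdot,\lambda)\to\delta_k\not\equiv0$. So $\delta_k$ has no zero in $\mathbb C^+$, and $j_+=k$ there. At a finite $s\in\partial$, apply Lemma 3 to $w^k\Delta(s+z,1/w)$. At $s=\infty$, apply it to $w^k\Delta(1/z,1/w)$. Here $a=\operatorname{ord}_s\delta_k\ge\nu_k(s)$ and $b=k-j_+(s)$. We obtain
$$\bar g\le k\le\underline\rho,\qquad \nu_k(s)\le\kappa\big(k-j_+(s)\big)\quad\text{on }\partial. \tag{11}$$

Now (9) and (10) give necessity in Theorem 3(a), while (9) and (11) give necessity in Theorem 3(b). If $\beta=0$ and $\alpha=\infty$, then $q_\kappa\le j_-\le j_+\le\rho$ on $\partial$, and (11) gives (5). This proves necessity in Theorems 1 and 2.

*Arbitrary two-sided bounds.* Assume the solvability in Theorem 3(c), and fix $s_1,s_2\in\mathbb C^+$. For $t>1$, take $\beta=1/2$ and $\alpha=3t$. We obtain an admissible $\Delta$, depending on $t$, with no zero on $\mathbb C^+\times[1,2t]$. For $\lambda'\in[1,2]$ and $\lambda\in[t,2t]$, define
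$$f(s)=\int_{\lambda'}^{\lambda}\frac{\partial_x\Delta(s,x)}{\Delta(s,x)}\,dx.$$
This function is holomorphic on $\mathbb C^+$, and $e^{f(s)}=\Delta(s,\lambda)/\Delta(s,\lambda')$.

The polynomial $\Delta(s,\cdot)$ has at most $r$ roots, and the interval of integration subtends an angle less than $\pi$ at each. Hence $|\operatorname{Im}f|\le r\pi$. The gradient estimate for bounded harmonic functions gives $|f'(s)|\le2r\pi/\operatorname{Re}s$. Therefore
$$|f(s_1)-f(s_2)|\le D:=\frac{2r\pi|s_1-s_2|}{\min(\operatorname{Re}s_1,\operatorname{Re}s_2)}.$$
With $P_l=\Delta(s_l,\cdot)$, this yields
$$|P_1(\lambda)|\,|P_2(\lambda')|\le e^D\,|P_2(\lambda)|\,|P_1(\lambda')|.$$

For a polynomial $P=\sum_{j\le r}p_j\lambda^j$, put $\|P\|_t=\sum_j|p_j|t^j$. By scaling and equivalence of norms, $\|P\|_t$ and $\max_{[t,2t]}|P|$ are comparable, with constants depending only on $r$. Maximizing over $\lambda$ and $\lambda'$ gives
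$$\|P_1\|_t\,\|P_2\|_1\le D'\,\|P_2\|_t\,\|P_1\|_1,$$
where $D'$ is independent of $t$ and $\Delta$. By (9), we have $\|P_1\|_t\ge t^{g(s_1)}\|P_1\|_1$ and $\|P_2\|_t\le t^{\rho(s_2)}\|P_2\|_1$. Thus $t^{g(s_1)-\rho(s_2)}\le D'$ for all $t>1$. This forces $g(s_1)\le\rho(s_2)$, and so $\bar g\le\underline\rho$. ∎

**Remark 2.** Only three-agent graphs were used. Together with Section 4, this shows that if some protocol works for all weighted three-agent graphs with a spanning tree, then some protocol works for all $N$.

Extreme weights are not the cause of the restrictions in Theorems 1 and 2. Cartesian products of directed cycles with unit weights have the eigenvalues $\sum_l(1-\omega_l)$, where the $\omega_l$ are roots of unity. These are dense in $\mathbb C^+$. Products of undirected cycles give a dense subset of $(0,\infty)$. By continuity of the eigenvalues of $A_\lambda$, solvability on these unweighted graphs already implies (8), and hence the same conditions.

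## 4 Scale-free non-collaborative protocol design

We prove sufficiency in Theorems 1–3 by one design in three steps. The first step distributes the multiplicities over scalar loops. The second designs these loops. The third builds a protocol whose return difference is their product.

### Step I: Distribution of the multiplicities

To *level* a nondecreasing block of integers means to replace it by the nondecreasing integer block of the same length and sum whose entries differ by at most one. The new entries are the floor or the ceiling of the mean.

Leveling does not decrease any initial partial sum. Otherwise, some old entry in that initial part would exceed the corresponding new entry, and would thus be at least the largest new entry. The same would hold for all later old entries, so the totals would differ.

We define integers $\tau_1(s),\dots,\tau_k(s)$. On $\mathbb C^+$, put $\tau_j=\sigma_j$. At $s\in\partial$, split $(\sigma_1,\dots,\sigma_k)$ into the blocks $(\sigma_1,\dots,\sigma_q)$ and $(\sigma_{q+1},\dots,\sigma_k)$, either of which may be empty. Then level them as follows.

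| Case | $k$ | $q$ | Blocks leveled |
|---|---|---|---|
| Theorems 1 and 2 | as in (5) | $q_\kappa(s)$ | both |
| Theorem 3(a) | $r$ | $\rho(s)$ | first |
| Theorem 3(b) | as in the theorem | $g(s)$ | second |
| Theorem 3(c) | $r$ | $g(s)$ | neither |

In each case the hypotheses give $g\le q\le\min(\rho,k)$ on $\partial$, and $g\le k$ on $\mathbb C^+$. So the first block is nonpositive with sum $-\mu$, and the second is nonnegative with sum $\nu_k$. It follows that, throughout $\mathbb H$,
$$\tau_1\le\dots\le\tau_k,\qquad \sum_{l=1}^k\tau_l^-=\mu,\qquad \sum_{l\le j}\tau_l\ge\sum_{l\le j}\sigma_l\quad(j\le k). \tag{12}$$
Each function $\tau=\tau_l:\mathbb H\to\mathbb Z$ has finite support, is invariant under conjugation, and satisfies $\tau(\infty)\ge1$. In the four cases, respectively, it also has the following property.

- **(P1)** $\tau=0$ on $\mathbb C^+$, and $|\tau|\le\kappa$ on $\partial$.
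- **(P2)** $\tau\ge0$ on $\mathbb C^+$, and $\tau\ge-\kappa$ on $\partial$.
- **(P3)** $\tau\le0$ on $\mathbb C^+$, and $\tau\le\kappa$ on $\partial$.
- **(P4)** Either $\tau\ge0$ throughout $\mathbb C^+$, or $\tau\le0$ throughout $\mathbb C^+$.

The bounds on $\partial$ hold because each leveled block has mean at most $\kappa$ in absolute value. For (P4), note that on $\mathbb C^+$ we have $\sigma_l\le0$ when $l\le\underline\rho$, and $\sigma_l\ge0$ when $l>\underline\rho\ge\bar g$.

### Step II: Design of the scalar loops

A nonzero real rational function $h$ *realizes* $\tau$ if it has a zero of order at least $\tau(s)$ wherever $\tau(s)>0$, and a pole of order at least $-\tau(s)$ wherever $\tau(s)<0$. It is *safe* for $\Lambda$ if $h(s)\ne-1/\lambda$ for all $s\in\mathbb H$ and $\lambda\in\Lambda$.

**Lemma 4.** Let $\tau:\mathbb H\to\mathbb Z$ have finite support and be invariant under conjugation. Let $\alpha$ and $\beta$ be positive and finite. A function that realizes $\tau$ and is safe for $\Lambda$ exists in each of the following cases.

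1. (P1) holds, $\tau(\infty)>0$, and $\Lambda=\Lambda^\kappa_{\infty,0}$.
2. (P2) holds and $\Lambda=\Lambda^\kappa_{\alpha,0}$.
3. (P3) holds and $\Lambda=\Lambda^\kappa_{\infty,\beta}$.
4. (P4) holds and $\Lambda$ is a compact subset of $\mathbb C^+$.

In case 1 with $\kappa=1$, the function can be chosen to have pole order exactly $\tau(s)^-$ at each $s\in\mathbb H$.

*Proof.* Put $\mathcal P=\{\tau<0\}$ and $\mathcal Z=\{\tau>0\}$. Fix an integer $M\ge1$ with $M\ge\max|\tau|$.

*Case 1.* We use Foster's reactance theorem [16]. A real rational function with positive leading coefficient, whose poles and zeros are simple and alternate along $\partial$, and which has a pole or a zero at each of $0$ and $\infty$, maps $\mathbb H$ into $\mathbb H$. Its derivative at each finite zero is positive.

Mark the points of $\mathcal Z$ as poles and those of $\mathcal P$ as zeros. Mark $0$ as a pole if it is unmarked. Between consecutive marked frequencies in $[0,\infty]$ of the same type, insert one of the other type, together with its conjugate. Doing this twice, with different inserted frequencies, gives reactance functions $R_1,R_2$. Both have poles on $\mathcal Z$, and their common zeros are exactly $\mathcal P$. Put
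$$h_0=\Big(R_1+\frac{R_1}{1+R_1}+\frac{R_2}{1+R_2}\Big)^{-1}.$$
For $w\in\mathbb H\setminus\{0\}$, the number $w/(1+w)$ is finite and has positive real part. Hence $h_0$ has simple poles on $\mathcal P$, vanishes on $\mathcal Z$, and takes values in $\mathbb C^+\cup\{0\}$ on $\mathbb H\setminus\mathcal P$. Thus $h_0$ avoids the open left half plane, and $h_0^2$ avoids the negative real axis. Take $h=h_0^\kappa$.

*A preliminary function for cases 2 and 4.* Suppose that $\mathcal P\subset\partial$, and let $\varepsilon>0$. We construct $h_0$ with simple poles on $\mathcal P$, no other poles in $\mathbb H$, zeros of order at least $M$ on $\mathcal Z$, and
$$\operatorname{Re}h_0(s)>0\quad\text{or}\quad|h_0(s)|<\varepsilon\qquad\text{at each }s\in\mathbb H\setminus\mathcal P. \tag{13}$$
At $s_0\in\mathcal P$, use the local coordinate $z=s-s_0$, or $z=1/s$ if $s_0=\infty$. Choose a nonzero real rational function with the required poles and zeros, and with expansion $1/z+1+O(z)$ at each $s_0\in\mathcal P$. After clearing the poles, this is polynomial Hermite interpolation in the variable $1/(s+1)$ with conjugate-symmetric data, so such a function exists. Its real part is positive near $\mathcal P$ in $\mathbb H$, and it is bounded on the rest of $\mathbb H$. A small positive multiple satisfies (13).

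*Case 2.* Choose $\varepsilon$ with $\varepsilon^\kappa\le1/\alpha$, and take $h=h_0^\kappa$. Where $\operatorname{Re}h_0>0$, safety follows as in case 1. At the other points of $\mathbb H\setminus\mathcal P$ we have $|h|<1/\alpha<|1/\lambda|$.

*Case 3.* A function $h$ realizes $\tau$ and is safe for $\Lambda$ exactly when $1/h$ realizes $-\tau$ and is safe for $1/\Lambda$. Since $1/\Lambda^\kappa_{\infty,\beta}\subset\Lambda^\kappa_{1/\beta,0}$, case 2 applies to $-\tau$.

*Case 4.* By the same inversion, we may assume $\tau\ge0$ on $\mathbb C^+$. Choose $0<\varepsilon\le R$ such that $\operatorname{Re}(-1/\lambda)\le-2\varepsilon$ and $|1/\lambda|\le R$ on $\Lambda$. Let
$$\psi(w)=w(1+\eta w)^{M-1},$$
with $\eta>0$ so small that $|\psi(w)-w|<\varepsilon$ for $|w|\le R$. Then $h=\psi(h_0)$ realizes $\tau$. Where $|h_0|\le R$, (13) gives $\operatorname{Re}h>-2\varepsilon$. Where $R<|h_0|<\infty$, it gives $\operatorname{Re}h_0>0$, so $|h|\ge|h_0|>R$. Hence $h$ is safe. ∎

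Apply Lemma 4 to $\tau_1,\dots,\tau_k$. For Theorem 3(c), take $\Lambda$ to be the closure of $\Lambda^\kappa_{\alpha,\beta}$. Write the resulting functions as $h_l=b_l/d_l$, where $b_l,d_l\in\mathcal S$ have no common zero in $\mathbb H$. Define
$$\Delta(s,\lambda)=\prod_{l=1}^k\big(d_l(s)+\lambda b_l(s)\big), \tag{14}$$
with $\Delta=1$ if $k=0$. By safety, $\Delta$ has no zero on $\mathbb H\times\Lambda^\kappa_{\alpha,\beta}$.

This $\Delta$ is admissible. Indeed, $\delta_j=0$ for $j>k$. For $j\le k$, $\delta_j$ is the sum of the products $\prod_{l\in J}b_l\prod_{l\notin J}d_l$ over all $J$ with $|J|=j$. By (12), each product has order at least
$$\sum_{l\in J}\tau_l^++\sum_{l\notin J}\tau_l^-=\mu+\sum_{l\in J}\tau_l\ \ge\ \mu+\sum_{l\le j}\sigma_l=e_j.$$
Also $b_l(\infty)=0$, so $d_l(\infty)\ne0$ and $\delta_0(\infty)\ne0$.

### Step III: Design of the protocol

Let $\Delta$ be any admissible function. Put $t_0=\chi/(s+1)^n$ and
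$$f_j=\frac{\delta_j}{t_0t_1\cdots t_j},\qquad j=0,\dots,r.$$
The denominator has order $e_j(s)$ at each $s\in\mathbb H$. Hence $f_j\in\mathcal S$, and $1/f_0$ is proper.

> **Protocol.** With $U$ and $V$ from (1), let $u_i=-K\zeta_i$, where
> $$K=V\begin{pmatrix}K_0&0\\0&0\end{pmatrix}U,\qquad K_0=\begin{pmatrix}f_1/f_0&\cdots&f_{r-1}/f_0&f_r/f_0\\-1&&&0\\&\ddots&&\vdots\\&&-1&0\end{pmatrix}. \tag{15}$$
> Write $K_0$ as $\operatorname{diag}(1/f_0,1,\dots,1)$ times a matrix over $\mathcal S$. Realize $K$ as the series connection of minimal realizations of these two factors, $U$ and $V$.

The subdiagonal of $K_0$ feeds the relative output of channel $j$ into the input of channel $j+1$. Each passage through a channel applies the Laplacian once more. This produces higher powers of $L$ without any exchange of protocol states.

**Lemma 5.** For the protocol (15), $\det(sI-A_\lambda)=w(s)\Delta(s,\lambda)$, where the rational function $w$ has no finite pole or zero in $\mathbb H$.

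*Proof.* By (1), $\det(I+\lambda GK)=\det(I_r+\lambda TK_0)$. Let $\mathbf e$ be the first unit vector. Let $W$ be lower bidiagonal, with unit diagonal and subdiagonal entries $-\lambda t_2,\dots,-\lambda t_r$. Then
$$I_r+\lambda TK_0=W+\frac{\lambda t_1}{f_0}\,\mathbf e\,(f_1\ \cdots\ f_r),\qquad W^{-1}\mathbf e=(1,\ \lambda t_2,\ \dots,\ \lambda^{r-1}t_2\cdots t_r)^{\mathsf T}.$$
The determinant formula for a rank-one update gives
$$\det(I+\lambda GK)=1+\sum_{j=1}^r\lambda^j\,t_1\cdots t_j\,\frac{f_j}{f_0}=\frac{\Delta}{\delta_0}.$$
By (7), the identity holds with $w=(s+1)^n\chi_c/f_0$. In the chosen realization, $\chi_c$ is a Hurwitz polynomial times the numerator of $f_0$. Hence $w$ has the stated property. ∎

*Proof of sufficiency in Theorems 1–3.* Apply (15) to the function (14). By Lemma 5, $A_\lambda$ is Hurwitz for all $\lambda\in\Lambda^\kappa_{\alpha,\beta}$, and Lemma 1(a) gives synchronization.

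In the case of Theorem 1, the last statement of Lemma 4 and (12) give $\operatorname{ord}_s\delta_0=\mu(s)$ on $\mathbb H$. Thus $1/f_0\in\mathcal S$, and $A_c$ is Hurwitz. ∎

## 5 Scale-free protocol design with minimal collaboration

A *collaborative protocol with $c$ signals* has the form
$$\dot x_{i,c}=A_cx_{i,c}+B_c\zeta_i+\hat B_c\hat\zeta_i,\qquad u_i=F_cx_{i,c}+G_c\zeta_i+\hat G_c\hat\zeta_i,\qquad \hat\zeta_i=\sum_{j=1}^N\ell_{ij}H_cx_{j,c}, \tag{16}$$
where $H_c$ has $c$ rows. The order of the protocol is unrestricted. We require the agent states and the protocol states to synchronize from all initial conditions.

**Theorem 4.** A protocol (16) achieves this on all graphs in $\mathbb G^1_{\infty,0}$ for some $c$ if and only if conditions 1 and 2 of Theorem 1 hold. In that case, the smallest possible number of signals is
$$c^*=\min_{0\le k\le\bar k}\ \max_{\omega\in\mathbb R}\ \big(\mu(\mathrm i\omega)+\nu_k(\mathrm i\omega)-k\big)^+.$$

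*Proof.* Augment each agent by
$$\dot\eta_i=-\eta_i+v_i,\qquad\eta_i\in\mathbb R^c,$$
with $v_i$ as an extra input and $\eta_i$ as an extra output. We first show that $c$ signals suffice exactly when Problem 1 is solvable for the augmented agent.

Suppose that Problem 1 is solvable for the augmented agent, and take the protocol given by Lemma 1(b). Regarding $\eta_i$ as part of the protocol state gives a protocol (16). All states synchronize by Lemma 1(a).

Conversely, take a successful protocol (16). Feed it with $\hat\zeta_i=\sum_j\ell_{ij}\eta_j$ instead, and set $v_i=H_c(\dot x_{i,c}+x_{i,c})$. This input is a linear function of $x_{i,c}$, $\zeta_i$ and $\hat\zeta_i$, so we obtain a protocol (3) for the augmented agent. The error $\epsilon_i=\eta_i-H_cx_{i,c}$ satisfies $\dot\epsilon_i=-\epsilon_i$. The disagreement dynamics of $(x_i,x_{i,c})$ are the original, exponentially stable ones, driven by these errors. Hence the augmented states synchronize.

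It remains to apply Theorem 1 to the augmented agent, whose transfer matrix is $\operatorname{diag}(G,I_c/(s+1))$. Conditions 1 and 2 are unchanged. At each finite $s\in\mathbb H$, the list of the $\sigma_j(s)$ gains $c$ zeros, and $\operatorname{rank}CB$ increases by $c$. Denoting augmented quantities by primes, we have $\bar k'=\bar k+c$ and, at finite points,
$$\mu'=\mu,\qquad \nu'_{k+c}=\nu_k,\qquad \nu'_{j}=0\quad(j\le c).$$
If the augmented condition (4) holds with an index below $c$, it also holds with index $c$. So we may write the index as $k+c$ with $0\le k\le\bar k$. The condition then becomes $\mu(\mathrm i\omega)+\nu_k(\mathrm i\omega)\le k+c$ for all $\omega$, which gives the formula. ∎

**Remark 3.** Taking $k=0$ gives $c^*\le\max_\omega\mu(\mathrm i\omega)$. Under conditions 1 and 2, one scalar signal therefore suffices whenever the imaginary eigenvalues are simple, whatever the order, zeros and relative degree of the agent. A chain of $n\ge2$ integrators needs exactly $n$ signals with position output, and exactly $n-1$ with full-state coupling.

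## 6 Examples

**Example 1.** Consider a minimal realization of
$$G(s)=\operatorname{diag}\Big(\frac{1-s}{s^2(s+1)},\ \frac1{s+1},\ \frac1{s+1}\Big).$$
This agent is not neutrally stable, not minimum phase and not of uniform rank. All three defects occur in the channel that has to be synchronized. Nevertheless, $\mu(0)=2$, $\bar k=2$, and there are no imaginary zeros, so Theorem 1 applies with $k=2$.

A stable protocol of order two is
$$w_i=\frac{(4s+1)\zeta_{i1}+(s+7)\zeta_{i2}}{s+1},\qquad u_{i1}=u_{i2}=-\frac{2s}{s+1}\,w_i-\zeta_{i3},\qquad u_{i3}=w_i.$$
The identity $(4s+1)(1-s)+(s+7)s^2=(s+1)^3$ gives $\det(I+\lambda GK)=(1+\lambda/s)^2$. By (7),
$$\det(sI-A_\lambda)=(s+1)^5(s+\lambda)^2,$$
which is Hurwitz for every $\lambda\in\mathbb C^+$.

If the third channel is removed, then $\bar k=1$. A scale-free non-collaborative protocol still exists for undirected graphs, by Theorem 2 with $k=1$. None exists for directed graphs, where $c^*=1$. If the second channel is removed as well, then $c^*=2$.

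**Example 2.** A minimal realization of
$$G(s)=\operatorname{diag}\Big(\frac{s-2}{(s-1)(s+1)},\ \frac1{s+1}\Big)$$
has both a pole and a zero in $\mathbb C^+$, so it belongs to neither of the two classes in [7]. Here $\bar g=\underline\rho=1$ and $\nu_1(\infty)=1$. By Theorem 3(b), for every $\beta>0$ there is a non-collaborative protocol that works on all of $\mathbb G^1_{\infty,\beta}$.

## 7 Conclusion

For identical continuous-time agents on fixed graphs, the existence of a scale-free non-collaborative linear time-invariant protocol is decided by stabilizability, detectability and the local pole and zero orders of the agent. The same data give exact conditions for undirected graphs and for the three forms of spectral information in Theorem 3. They also determine the number of signals that a collaborative protocol (16) needs on directed graphs. We have not minimized the order of the protocol. Nor have we determined which individual pairs $0<\beta<\alpha<\infty$ are feasible when $\bar g>\underline\rho$.
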